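# Limits to nearly parametric density estimation for linear processes with rough innovation densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schick and Wefelmeyer obtained nearly parametric weighted $L_1$ rates for kernel estimators of the stationary density of a linear process with infinitely many non-zero coefficients $a_j$. They required a bounded variation condition on the innovation density. Keeping their moment condition and the condition $\sum j|a_j|<\infty$, we show how far this requirement can be relaxed. It can be dropped exactly when the ordered coefficients decay at most geometrically. Otherwise no estimator has a polynomial rate for all innovation densities. For continuous innovation densities with compact support we find the worst-case exponent of kernel estimators for every such coefficient sequence. It equals $1/4$ for $a_j=1/j!$.

## 1. Introduction

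Let $X_t=\sum_{j\ge0}a_j\varepsilon_{t-j}$, where the $\varepsilon_t$ are i.i.d. with finite mean and density $f$. Throughout, $a_0=1$, infinitely many $a_j$ are non-zero, and $\sum_j j|a_j|<\infty$. We write $g$ for the density of $X_t$ and

$$\hat g(x)=\frac1n\sum_{t=1}^n k_b(x-X_t),\qquad k_b(x)=k(x/b)/b,$$

for its kernel estimator. The bandwidth is non-random, with $b\to0$ and $nb\to\infty$. Errors are measured by $\|h\|_V=\int V|h|$, where $V=v^\gamma$, $v(x)=1+|x|$ and $\gamma\ge0$.

Schick and Wefelmeyer (2008a) proved that kernels of any order $r$ satisfy

$$\|\hat g-g\|_V=O_P(n^{-1/2}b^{-1/2})+O(b^r) \tag{1.1}$$

if $f$ has a moment of order greater than $2\gamma+1$ and finite weighted variation. Every rate $n^{-\delta}$ with $\delta<1/2$ is then attainable, which is what *nearly parametric* means below. Their argument gains one derivative of $g$ from each non-zero coefficient. With infinitely many convolution factors at hand, one may ask whether $f$ needs any smoothness at all. We obtain the following answers.

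(i) If the $|a_j|$, in decreasing order, are bounded below by a geometric sequence, then (1.1) holds for every density with a moment of order greater than $2\gamma+1$. For any other coefficients, even known ones, every estimator misses all polynomial rates for some density with compact support.

(ii) A modulus of continuity in $L_1$ can replace bounded variation for all coefficient sequences if and only if it is of Hölder type.

(iii) For continuous densities with compact support, the worst-case exponent of kernel estimators is $s/(2s+1)$. Here $s$ is given explicitly by a multinomial coefficient formed from the $a_j$.

(iv) For the same densities, no estimator has an exponent larger than a second explicit quantity $\sigma$. If the coefficients are known and $|a_{j+1}|\le|a_j|/3$, every exponent below $\min(\sigma,1/2)$ is attainable.

Earlier rate results for linear processes, such as those of Hall and Hart (1990) and Wu and Mielniczuk (2002), take smoothness as a hypothesis. So do the root-$n$ results of Schick and Wefelmeyer (2007, 2008b) and Truquet (2016). Dedecker and Prieur (2005) and Dedecker and Merlevède (2017) bound the stochastic error without an innovation density, but assume smoothness of $g$ to control the bias. Arbitrarily slow rates for independent observations are due to Devroye (1983) and Birgé (1986). Their constructions perturb the target density freely, whereas here the target must remain an infinite convolution of rescaled copies of one density. We know of no earlier lower bounds of the type (i)–(iv).

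Section 2 contains the theorems. Sections 3 and 4 concern the kernel estimator and the characteristic function of $g$. The lower bounds for arbitrary estimators are in Section 5, and the estimator for (iv) is in Section 6. Section 7 supplies a counting bound needed in Section 5.

## 2. Results

A *kernel* is a function of bounded variation that vanishes outside $[-1,1]$ and has integral one. It has *order $r$* if its moments of orders $1,\dots,r-1$ vanish. An *estimator* is a sequence of $L_1$-valued measurable functions $\tilde g_n$ of $X_1,\dots,X_n$. It may depend on the coefficients. We say that it *misses the rate $\Delta_n$ at $f$* if

$$\limsup_{n\to\infty}P_f\big(\|\tilde g_n-g\|_1>\Delta_n\big)=1.$$

As $V\ge1$, such lower bounds carry over to all $V$-norms.

The characteristic functions of $f$ and $g$ are $\phi$ and $\psi(u)=\prod_j\phi(a_ju)$. The letters $c,C$ denote positive constants that may change from line to line. For $u\ge0$ let

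$$J(u)=\#\{j:|a_j|u\ge1\}.$$

We call the coefficients *lacunary* if $|a_{j+1}|\le|a_j|/3$ for all $j$. The process is then invertible.

**Definition 2.1.** A *modulus* is a concave non-decreasing function $\omega$ on $[0,1]$, positive on $(0,1]$, with $\omega(0+)=\omega(0)=0$. A function $h$ is *$\omega$-continuous* if

$$|h|_\omega=\|h\|_1+\sup_{0<y\le1}\frac{\|h(\cdot-y)-h\|_1}{\omega(y)}<\infty .$$

Densities of bounded variation are $\omega$-continuous for $\omega(y)=y$.

Our counterexamples lie in two complete metric spaces of densities vanishing outside $I=[-2\pi,2\pi]$. The space $\mathcal F_\omega$ is the closure, under $|\cdot|_\omega$, of the even ones with bounded variation. The space $\mathcal C$ consists of the continuous ones, with the supremum norm. A set is *residual* if it contains a countable intersection of dense open sets. Residual sets are dense by Baire's theorem.

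**Theorem 2.1.** *Let $\omega$ be a modulus and*

$$\kappa=\liminf_{u\to\infty}\frac{J(u)\log\big(1/\omega(1/u)\big)}{\log u}.$$

*(a) Suppose $\kappa=\infty$. If $f$ is $\omega$-continuous with a moment of order greater than $2\gamma+1$, and $k$ has order $r$, then (1.1) holds.*

*(b) Suppose $\kappa=0$. For every estimator there is a residual set of $f\in\mathcal F_\omega$ at which it misses all rates $n^{-\delta}$, $\delta>0$.*

**Proof:** For $y\ge\pi$ we have $2|\phi(y)|\le\|f(\cdot-\pi/y)-f\|_1\le C\omega(1/y)$. At least $J(u)$ indices satisfy $|a_j|u^2\ge u$. Hence $|\psi(u^2)|\le\omega(1/u)^{J(u)/2}$ for large $u$. If $\kappa=\infty$, then $\psi$ decays faster than every power, and Proposition 3.2 gives (a). Part (b) follows from Proposition 5.1 with $\delta=1,1/2,1/3,\dots$ ∎

The theorem says nothing about $0<\kappa<\infty$, but the two extreme cases suffice for the following dichotomies. Let $a_{(0)}\ge a_{(1)}\ge\cdots$ be the numbers $|a_j|$ in decreasing order.

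**Corollary 2.1.** *If $a_{(j)}\ge\rho^j$ for some $\rho>0$ and all $j$, then (1.1) holds for every kernel of order $r$ and every density with a moment of order greater than $2\gamma+1$. If there is no such $\rho$, then every estimator misses all polynomial rates at some even density with compact support.*

**Proof:** The condition is equivalent to $\liminf J(u)/\log u>0$, which gives $\kappa=\infty$ for every modulus. Each density is $\omega$-continuous for the least concave majorant $\omega$ of its $L_1$ modulus of continuity.

If the condition fails, choose $U_q\to\infty$ with $J(U_q)\le q^{-2}\log U_q$. Then $\omega(y)=\sum_{q\ge1}2^{-q}\min(1,U_qy)$ satisfies $\omega(1/U_q)\ge2^{-q}$, so $\kappa=0$. ∎

**Corollary 2.2.** *If $\omega(y)=O(y^\alpha)$ for some $\alpha>0$, the conclusion of Theorem 2.1(a) holds for all coefficient sequences. For any other modulus, the conclusion of Theorem 2.1(b) holds for some positive lacunary coefficients.*

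**Proof:** In the first case $\kappa=\infty$, since $J(u)\to\infty$. In the second case choose recursively $U_j\ge3/a_j$ with $\log(1/\omega(1/U_j))\le(j+1)^{-2}\log U_j$, and put $a_{j+1}=1/(2U_j)$. Then $J(U_j)=j+1$ and $\kappa=0$. ∎

For square integrable densities, the spacing of the coefficients matters as well as their size.

**Definition 2.2.** For $l\ge1$ let $m_l(u)=\#\{j:l\le|a_j|u<l+1\}$. Put

$$M(u)=\frac{J(u)!}{\prod_{l\ge1}m_l(u)!},\qquad Q(u)=\sum_j\min(1,a_j^2u^2),\qquad \Lambda_\lambda(u)=e^{\lambda Q(u)}M(u)^{1/2},$$

and define

$$s=\sup_{\lambda>0}\,\liminf_{u\to\infty}\frac{\log\Lambda_\lambda(u)}{\log u},\qquad \sigma=\sup_{\lambda>0}\,\liminf_{u\to\infty}\frac{\log\Lambda_\lambda(u)}{\log\log u}.$$

For lacunary coefficients $M=J!$ and $Q\le J+2$, so $\log\Lambda_\lambda$ may be replaced by $\frac12J\log J$.

**Theorem 2.2.** *(a) Let $f$ be square integrable with compact support, let $0<\alpha<s$, and let $k$ have order $r\ge\alpha$. Then*

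$$\|\hat g-g\|_V=O_P(n^{-1/2}b^{-1/2})+O(b^\alpha).$$

*The choice $b=n^{-1/(2\alpha+1)}$ gives the rate $n^{-\alpha/(2\alpha+1)}$.*

*(b) Let $s<\infty$. For a residual set of $f\in\mathcal C$, no kernel and no bandwidth give $\|\hat g-g\|_1=O_P(n^{-\delta})$ with $\delta>s/(2s+1)$.*

**Proof:** By Corollary 4.1, $v^\alpha\psi$ is integrable. Thus $g$ is bounded with compact support, and Proposition 3.1 applies. The Fourier transform $\chi$ of $k$ satisfies $|1-\chi(y)|\le C|y|^\alpha$. Fourier inversion gives $\|k_b*g-g\|_\infty\le Cb^\alpha$. This function vanishes outside a fixed interval, so (a) follows.

For (b) we may assume $\delta<1/2$. Then $\delta/(1-2\delta)>s$, and we combine Proposition 3.3 with Corollary 4.2. ∎

**Theorem 2.3.** *(a) For lacunary coefficients there is an estimator, depending on them, such that $\|\tilde g_n-g\|_V=O_P(n^{-\delta})$ whenever $0<\delta<\min(\sigma,1/2)$ and $f$ is square integrable with compact support.*

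*(b) Let $\sigma<\infty$, with coefficients not necessarily lacunary. For every estimator there is a residual set of $f\in\mathcal C$ at which it misses all rates $n^{-\delta}$, $\delta>\sigma$.*

**Proof:** Part (a) is Proposition 6.1. If $\sigma<\delta'<\delta$, then for each $\lambda$ there are arbitrarily large $U$ with $\Lambda_\lambda(U)\le(\log U)^{\delta'}$. Hence Proposition 5.2 applies to $\Delta_n=n^{-\delta}$. Intersect the resulting residual sets over rational $\delta>\sigma$. ∎

Continuity of $f$ alone therefore guarantees no rate.

**Corollary 2.3.** *For every positive sequence $\Delta_n\to0$ there are positive lacunary coefficients such that every estimator misses the rate $\Delta_n$ at some $f\in\mathcal C$.*

**Proof:** We may assume $\Delta_n\ge1/n$. With $n(U)$ as in Proposition 5.2, choose recursively $U_j\ge3/a_j$ such that $\Delta_{n(U_j)}\le1/(j+1)!$, and put $a_{j+1}=1/(2U_j)$. Then $\Lambda_\lambda(U_j)\le e^{\lambda(j+3)}\sqrt{(j+1)!}$, and that proposition applies. ∎

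For $a_j=1/j!$ we have $\log M(u)\sim\log u$ and $Q(u)=o(\log u)$. Thus $s=1/2$, and the kernel exponent is $1/4$.

The table lists further examples, with $c>0$. Each entry is the supremum of the exponents in $[0,1/2)$ attainable for all compactly supported densities of the indicated kind.

| $a_j$ | all $f$, any estimator | continuous $f$, kernel estimator | continuous $f$, any estimator |
|---|---|---|---|
| $3^{-j}$ | $1/2$ | $1/2$ | $1/2$ |
| $3^{-j}(j!)^{-c}$ | $0$ | $1/(2c+2)$ | $1/2$ |
| $3^{-j^2}$ | $0$ | $0$ | $1/2$ |
| $3^{-j}\exp(1-(j!)^c)$ | $0$ | $0$ | $\min(1/2,1/(2c))$ |

## 3. Behavior of the kernel estimator

We first bound the stochastic error using a condition on $g$ in place of smoothness of $f$. The proof adapts the coupling in Section 7 of Schick and Wefelmeyer (2008a), and uses the variation of the kernel as in Dedecker and Prieur (2005).

**Proposition 3.1.** *Suppose $E|\varepsilon_0|^\beta<\infty$ and $v^\beta g$ is bounded for some $\beta>2\gamma+1$. Then $E\|\hat g-E\hat g\|_V^2\le C/(nb)$ for $b\le1$.*

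**Proof:** Fix $t\ge0$ and write $X_t=Y+R$ with $R=\sum_{j\ge t}a_j\varepsilon_{t-j}$. Let $R'$ be a copy of $R$ independent of the innovations. Then $Y$ is independent of $(X_0,R,R')$. The covariance of $k_b(x-X_0)$ and $k_b(x-X_t)$ equals

$$\Gamma_t(x)=E\Big[k_b(x-X_0)\big(k_b(x-Y-R)-k_b(x-Y-R')\big)\Big].$$

We may take $k$ right-continuous. The inner difference is then bounded in absolute value by

$$b^{-1}\int\mathbf 1\big[\,|x-by-Y|\le|R|+|R'|\,\big]\,|dk|(y).$$

Let $z\ge0$ and $z'=z+2E|R|$. Since $P(|R|\le2E|R|)\ge1/2$, we have for every $x$

$$v^\beta(x)P(|Y-x|\le z)\le2v^\beta(x)P(|X_t-x|\le z')\le2v^\beta(z')\int_{x-z'}^{x+z'}v^\beta g\le C(z'+z'^\beta).$$

Apply this at $x-by$, conditionally on $(X_0,R,R')$, and note that $v(x)\le2v(x-by)$. Integrating over $x$ and using Minkowski's inequality, we get

$$\int v^\beta|\Gamma_t|\le\frac Cb\big(E|R|+E|R|^\beta\big)\le\frac Cb\sum_{j\ge t}|a_j|.$$

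The right side is summable in $t$, so $\int v^\beta\operatorname{Var}\hat g\le C/(nb)$. Finally, $\|h\|_V^2\le C\int v^\beta h^2$ by the Cauchy–Schwarz inequality. ∎

**Proposition 3.2.** *Suppose $\psi$ decays faster than every power, $f$ has a moment of order $\beta_0>2\gamma+1$, and $k$ has order $r$. Then (1.1) holds.*

**Proof:** All derivatives of $g$ exist and are bounded. Let $0\le p<q$ be integers. Compare $g$ with its Taylor polynomial of degree $q-1$ at $x$. Equivalence of norms on polynomials of that degree gives

$$|g^{(p)}(x)|\le C\Big(h^{-p-1}\int_x^{x+h}g+h^{q-p}\|g^{(q)}\|_\infty\Big),\qquad0<h\le1.$$

The integral is at most $Cv^{-\beta_0}(x)$. Take $h=v^{-\eta}(x)$ with $\eta$ small, and then $q$ large. It follows that $v^\beta g^{(p)}$ is bounded for all $p$ and all $\beta<\beta_0$.

Thus Proposition 3.1 applies and $\|g^{(r)}\|_V<\infty$. Taylor's formula gives $\|k_b*g-g\|_V\le Cb^r\|g^{(r)}\|_V$. ∎

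Conversely, a rate for the kernel estimator forces decay of $\psi$. For independent data, arguments of this kind are in Devroye and Györfi (1985).

**Proposition 3.3.** *Let $f$ be bounded with compact support, and let $0<\delta<1/2$. If $\|\hat g-g\|_1=O_P(n^{-\delta})$ for some kernel and bandwidth, then $|\psi(u)|=O(u^{-\delta/(1-2\delta)})$ as $u\to\infty$.*

**Proof:** Put $Z_t=X_t-\varepsilon_t$ and $h=k_b*f$. Following Wu and Mielniczuk (2002), write $\hat g-g=S+T+B$ with

$$S=\frac1n\sum_{t=1}^n\big(k_b(\cdot-X_t)-h(\cdot-Z_t)\big),\qquad T=\frac1n\sum_{t=1}^nh(\cdot-Z_t)-k_b*g,$$

and $B=k_b*g-g$. All three functions vanish outside a fixed interval.

Lemma 7.3 of Schick and Wefelmeyer (2008a), applied to the linear process $Z_t$, states the following. If $h$ is bounded and $\|h(\cdot-y)-h\|_1\le L|y|$ for all $y$, then

$$n\int ET^2\le4L\|h\|_\infty E|\varepsilon_0|\sum_j(j+1)|a_j|.$$

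Here $\|h\|_\infty\le\|k\|_1\|f\|_\infty$. Moreover $h'=b^{-1}\int(f(\cdot-by)-f)\,dk(y)$, so we can take $L=\|h'\|_1=o(1/b)$. Hence $E\|T\|_1^2=o(1/(nb))$.

The summands of $S(x)$ are martingale differences. Their conditional variances are at most $C/b$, and their fourth moments are at most $C/b^3$. Orthogonality and Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) give

$$\int ES^2=\frac{\|k_b\|_2^2-\|h\|_2^2}{n}\sim\frac{\|k\|_2^2}{nb},\qquad\int ES^4\le\frac C{(nb)^2}.$$

By Hölder's inequality,

$$E\|S\|_1\ge\Big(\int ES^2\Big)^{3/2}\Big(\int ES^4\Big)^{-1/2}\ge c(nb)^{-1/2}.$$

Let $D=\|\hat g-g\|_1$ and $d_n=\|B\|_1+(nb)^{-1/2}$. We have $ED\ge\|B\|_1$ and $ED\ge E\|S+T\|_1-\|B\|_1$. Hence $ED\ge cd_n$, while $ED^2\le Cd_n^2$. By the Paley–Zygmund inequality, $P(D\ge cd_n/2)$ is bounded away from zero. The hypothesis therefore implies $d_n=O(n^{-\delta})$, and in particular $b\ge cn^{2\delta-1}$.

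The Fourier transform $\chi$ of $k$ vanishes at infinity. So for $u\ge Cn^{1-2\delta}$,

$$|\psi(u)|\le2|1-\chi(bu)|\,|\psi(u)|\le2\|B\|_1=O(n^{-\delta}).$$

Given $u$, use the largest $n$ with $u\ge Cn^{1-2\delta}$. ∎

## 4. Behavior of the characteristic function

The study of infinite convolutions through products of Fourier transforms goes back to Jessen and Wintner (1935). We show that $1/\Lambda_\lambda$ describes the largest possible size of $\psi$, both for square integrable and for continuous $f$ with compact support. We use the elementary inequality

$$\sup_D|h|^2\le2\int_D\big(|h|^2+|h'|^2\big), \tag{4.1}$$

valid for smooth $h$ and intervals $D$ of length at least one.

**Lemma 4.1.** *Let $f$ be square integrable with compact support, and let $\lambda>0$. There are $K\ge1$ and $C$ such that*

$$\prod_{j\notin A}|\phi(a_jKu)|\le C/\Lambda_\lambda(u)$$

*for all $u\ge0$ and all sets $A$ of at most two indices.*

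**Proof:** Put $\mu=\lambda+1$. Choose $K_0$ with $|\phi(y)|\le e^{-\mu}$ for $|y|\ge K_0$. Since $f$ is a density, $|\phi(y)|\le e^{-cy^2}$ on $[-K_0,K_0]$. For large $K$ we therefore have

$$|\phi(Ky)|\le e^{-\mu y^2},\qquad|y|\le1. \tag{4.2}$$

Let $c_l$ be the supremum of $|\phi|$ on $[Kl,K(l+1)]$. Both $\phi$ and $\phi'$ are square integrable. By (4.1) we may thus also assume $\sum_{l\ge1}c_l^2\le e^{-2\mu}$.

Let $m_l',J',M'$ be defined like $m_l(u),J(u),M(u)$, with the indices in $A$ omitted. The multinomial theorem gives

$$M'\prod_{l\ge1}c_l^{2m_l'}\le\Big(\sum_{l\ge1}c_l^2\Big)^{J'}\le e^{-2\mu J'}.$$

Together with (4.2), this bounds the product in the lemma by $e^{-\mu(Q(u)-2)}M'^{-1/2}$. Omitting an index divides the multinomial coefficient by at most $\max(1,J(u))\le e^{Q(u)}$. Hence $M'^{-1/2}\le e^{Q(u)}M(u)^{-1/2}$, and the claim follows. ∎

**Corollary 4.1.** *If $f$ is square integrable with compact support and $0<\alpha<s$, then $v^\alpha\psi$ is integrable.*

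**Proof:** Choose $\lambda$ with $\Lambda_\lambda\ge cv^\alpha$. Take $A=\{0,j\}$ with $j\ge1$ and $a_j\ne0$. Then $v^\alpha(u)|\psi(u)|\le C|\phi(u)\phi(a_ju)|$, which is integrable. ∎

For the converse we need a theorem of de Leeuw, Kahane and Katznelson (1977); see also Kahane (1985, Chapter 5). It provides an absolute constant $C_0$ with the following property. For every non-negative square summable sequence $(c_l)$ there is a continuous, complex, $2\pi$-periodic function $F$ with

$$\|F\|_\infty\le C_0\Big(\sum_lc_l^2\Big)^{1/2},\qquad\Big|\frac1{2\pi}\int_{-\pi}^{\pi}F(x)e^{ilx}\,dx\Big|\ge c_l\quad\text{for all }l. \tag{4.3}$$

Let $w$ be the triangular density on $I$. Its characteristic function is $W(y)=(\sin\pi y)^2/(\pi y)^2$, and its $2\pi$-periodization equals $1/(2\pi)$. Note also that every density vanishing outside $I$ satisfies

$$\operatorname{Re}\phi(y)\ge\cos(2\pi y)\ge e^{-4\pi^2y^2},\qquad|y|\le1/(2\pi). \tag{4.4}$$

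**Lemma 4.2.** *For every non-empty open set $O\subset\mathcal C$ there is $\lambda>0$ such that, for each $u\ge1$, some $f\in O$ satisfies $|\psi(u)|\ge1/\Lambda_\lambda(u)$.*

**Proof:** Fix $f_0\in O$. The constants below do not depend on $u$. Apply (4.3) with $c_0=1$ and $c_l=(m_l(u)/J(u))^{1/2}$ for $l\ge1$. Then $\|F\|_\infty\le2C_0$ and $|\int w(x)F(x)e^{ilx}dx|\ge c_l$.

The frequencies $|a_j|u$ need not be integers, and we handle this by randomization. For $p\ge0$ let $F_{p1},F_{p2}$ be the real and imaginary parts of $(2x)^pF(x)/p!$. On $I$, the sum of the absolute values of all these functions is at most $B=4C_0e^{4\pi}$. For $l\le y<l+1$, expansion of $e^{i(l-y)x}$ gives

$$c_l\le\sum_{p\ge0}\sum_{q=1}^22^{-p}\Big|\int w(x)F_{pq}(x)e^{iyx}\,dx\Big|. \tag{4.5}$$

So at least one of these integrals has modulus at least $c_l/4$.

Let $\xi_{pq}$ be independent and uniform on $[-1,1]$, and put

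$$f=Z^{-1}\Big(f_0+\eta w\Big(B+\sum_{p,q}\xi_{pq}F_{pq}\Big)\Big),$$

where $Z\in[1,1+2\eta B]$ is the normalizing constant. Fix $\eta>0$ so small that $f\in O$ and $Z\le2$ for all values of the $\xi_{pq}$.

For complex $z,z'$ and $\xi$ uniform on $[-1,1]$,

$$E\log|z+\xi z'|\ge\log|z'|+E\log|\xi|=\log|z'|-1.$$

Apply this to $Z\phi(y)$, conditioning on all $\xi_{pq}$ except the one singled out by (4.5). We obtain

$$E\log|\phi(y)|\ge\log c_l-C,\qquad l\le y<l+1.$$

The case $l=0$ and (4.4) also give $E\log|\phi(y)|\ge-Cy^2$ for $0\le y<1$. Now sum over $y=|a_j|u$. All summands are non-positive, so

$$E\log|\psi(u)|\ge-CQ(u)-\frac12\sum_{l\ge1}m_l(u)\log\frac{J(u)}{m_l(u)}.$$

Since $J^J\le e^JJ!$ and $m^m\ge m!$, the last sum is at most $J(u)+\log M(u)$. Some realization of $f$ therefore has the required property with $\lambda=C+1/2$. ∎

**Corollary 4.2.** *Let $s<\infty$. For a residual set of $f\in\mathcal C$, the function $u^\alpha|\psi(u)|$ is unbounded on $[1,\infty)$ for every $\alpha>s$.*

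**Proof:** For $q=1,2,\dots$, consider the set of $f$ with $|\psi(u)|>u^{-s-1/q}$ for some $u>q$. It is open by Lemma 7.1 below. It is dense by Lemma 4.2 and the definition of $s$. Take the intersection over $q$. ∎

## 5. Behavior of arbitrary estimators

Both lower bounds rest on Lemma 7.2, which asks for large families of innovation densities whose stationary densities are mostly far apart.

In the first construction we add a narrow spike to $f$. If few coefficients are visible at the scale of the spike, the convolution damps oscillations of $f$ at that scale only slightly.

**Proposition 5.1.** *Let $\kappa=0$ and $\delta>0$. Every estimator misses the rate $n^{-\delta}$ on a residual subset of $\mathcal F_\omega$.*

**Proof:** Fix an even density $f_0$ of bounded variation that vanishes outside $I$. Such densities are dense in $\mathcal F_\omega$. Let $U\to\infty$ along a sequence on which the ratio defining $\kappa$ tends to zero. Put $p=\omega(1/U)^2$ and $\lambda=\log(4/p)$. Then

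$$\lambda\to\infty,\qquad\lambda J(U)=o(\log U),\qquad p=U^{-o(1)}.$$

The characteristic functions of $f_0$ and $w$ are $O(1/|y|)$. So both have modulus at most $p/4$ for $|y|\ge K=C/p$.

*Choice of a frequency band.* Let $A=\max_j|a_j|$ and $\alpha_j=|a_j|/A$. Let $m$ be the number of $j$ with $\alpha_j=1$. Fix $\eta\in(0,1/2]$ such that all other $\alpha_j$ are at most $1-2\eta$.

For large $U$ there is $u\in[U^{1/4},U^{1/2}]$ such that

$$\alpha_ju\notin[1/(4\pi),K]\quad\text{for all }j. \tag{5.1}$$

Indeed, only the $J(U)$ indices with $|a_j|\ge1/U$ can violate (5.1). Each of them excludes an interval of values of $\log u$ of length $\log(4\pi K)=O(\lambda)$. Moreover $Q(2u)\le J(U)+4\sum_j|a_j|$, so

$$\lambda Q(2u)=o(\log u). \tag{5.2}$$

Let $L$ be the set of integers in $[u,(1+\eta)u]$.

*The family.* Let $h_u$ be the uniform density on $[-1/(2u),1/(2u)]$, and put

$$\bar f=(1-2p)f_0+pw+ph_u.$$

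Its characteristic function $\bar\phi$ is real. It is at least $p/4$ on $[K,2u]$, because that of $h_u$ exceeds $1/2$ there. With (4.4) and (5.1) this shows

$$\bar\phi(\alpha_jl)\ge\exp\big(-\lambda\min(1,\alpha_j^2l^2)\big),\qquad j\ge0,\ l\in L. \tag{5.3}$$

For $\zeta\in\{-1,1\}^L$ let $T_\zeta(x)=\sum_{l\in L}\zeta_l\cos(lx)$. By the inequality of Salem and Zygmund (1954), at least half of these polynomials satisfy $\|T_\zeta\|_\infty\le C\sqrt{u\log u}$. We keep only those $\zeta$ and define

$$f_\zeta=\bar f+2\theta wT_\zeta,\qquad\theta=\frac p{\sqrt u\,\log u}.$$

For large $U$ we have $2\theta\|T_\zeta\|_\infty\le p$. Also $\int wT_\zeta=0$. So $f_\zeta$ is an even density, and it is bounded by $u$.

The function $(f_\zeta-f_0)/p$ has $L_1$ norm at most $5$ and total variation at most $CU$. Since $\omega$ is concave and non-decreasing, $\min(1,Uy)\le\omega(y)/\omega(1/U)$. Hence, uniformly in $\zeta$,

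$$|f_\zeta-f_0|_\omega\le Cp/\omega(1/U)\to0.$$

*Separation.* We have

$$\phi_\zeta(y)=\bar\phi(y)+\theta\sum_{l\in L}\zeta_l\big(W(y-l)+W(y+l)\big).$$

Thus $\phi_\zeta(l)=\bar\phi(l)+\theta\zeta_l$ for $l\in L$. The formula for $W$ also gives

$$|\phi_\zeta(y)-\bar\phi(y)|\le C\theta u^{-1}\min(1,y^2),\qquad0\le y\le(1-\eta)u.$$

This bound applies to $y=\alpha_jl$ whenever $\alpha_j<1$ and $l\in L$. Now expand $\psi_\zeta(l/A)=\prod_j\phi_\zeta(\alpha_jl)$, using that all factors have modulus at most one. Uniformly in $\zeta$ and $l\in L$,

$$\psi_\zeta(l/A)=\prod_j\bar\phi(\alpha_jl)+m\theta\zeta_l\Pi_l+O\big(\theta^2+\theta Q(2u)/u\big),$$

where $\Pi_l=\bar\phi(l)^{m-1}\prod_{\alpha_j<1}\bar\phi(\alpha_jl)$. By (5.2) and (5.3), $\Pi_l\ge e^{-\lambda Q(2u)}=u^{-o(1)}$, whereas the remainder is $O(\theta u^{-1/2})$.

Suppose $\zeta$ and $\zeta'$ differ in at least $|L|/4$ places. Then, for large $U$,

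$$\begin{aligned}\frac{|L|}4\,\theta e^{-\lambda Q(2u)}&\le\sum_{l\in L}(\zeta_l-\zeta_l')\big(\psi_\zeta(l/A)-\psi_{\zeta'}(l/A)\big)\\&=\int(T_\zeta-T_{\zeta'})(x/A)\,\big(g_\zeta(x)-g_{\zeta'}(x)\big)\,dx\\&\le C\sqrt{u\log u}\;\|g_\zeta-g_{\zeta'}\|_1 .\end{aligned}$$

Since $|L|\sim\eta u$, we conclude that $\|g_\zeta-g_{\zeta'}\|_1\ge u^{-o(1)}$.

Take $n=\lfloor\sqrt u\rfloor$. The last distance eventually exceeds $2n^{-\delta}$. By Hoeffding's inequality, the retained $\zeta'$ that differ from a given $\zeta$ in fewer than $|L|/4$ places form a proportion at most $\nu_n=2e^{-|L|/8}$ of the family. As $\nu_n(Cu)^n\to0$ for every $C$, Lemma 7.2 applies with $B_n=u$. ∎

Such spikes are not small in the supremum norm. In $\mathcal C$ we use instead a single large value of $\psi$, placed at one of very many possible frequencies.

**Proposition 5.2.** *Let $n(U)=\lfloor\log U/\log\log U\rfloor$, and let $\Delta_n\ge n^{-d}$ for some $d$. Suppose that for each $\lambda>0$ there are arbitrarily large $U$ with $4\Delta_{n(U)}\Lambda_\lambda(U)\le1$. Then every estimator misses the rate $\Delta_n$ on a residual subset of $\mathcal C$.*

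**Proof:** Let $O$ be an open ball in $\mathcal C$, with members bounded by $B$. Take $\lambda$ from Lemma 4.2, take $U$ as in the hypothesis, and put $n=n(U)$.

Consider the frequencies $U/q$ for integers $1\le q\le\sqrt U$. Their mutual distances are at least one. Passing from $U$ to $U/q$ merges cells and deletes indices in Definition 2.2, and neither operation increases $M$. Thus $\Lambda_\lambda(U/q)\le\Lambda_\lambda(U)$. Lemma 4.2 provides $f_q\in O$ with

$$|\psi_q(U/q)|\ge4\Delta_n.$$

If $\|g_q-g_{q'}\|_1\le2\Delta_n$, it follows that $|\psi_q(U/q')|\ge2\Delta_n$. The densities $g_q$ are bounded by $B$ and vanish outside a fixed interval. By (4.1) and Plancherel's theorem, $\sum_{q'}|\psi_q(U/q')|^2\le C$. For fixed $q$, the proportion of such $q'$ is therefore at most

$$\nu_n=C\Delta_n^{-2}U^{-1/2}=U^{-1/2+o(1)}.$$

Since $C^n=U^{o(1)}$ for every constant $C$, Lemma 7.2 applies with $B_n=B$. ∎

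## 6. A thresholding estimator

Let the coefficients be lacunary. Then $\sum a_jz^j$ has no zeros in $|z|<3/2$, so its reciprocal $\sum d_jz^j$ satisfies $|d_j|\le C(0.7)^j$. Let $\hat\phi$ be the empirical characteristic function of the residuals

$$\hat\varepsilon_t=\sum_{j<t}d_jX_{t-j},\qquad n/2<t\le n.$$

We apply soft thresholding, whose shrinkage property we use as in Donoho (1995):

$$\tilde\phi=\hat\phi\,\big(1-\tau/|\hat\phi|\big)_+,\qquad\tau(u)=12\sqrt{\log(n+|u|)/n}.$$

Put $\tilde\psi(u)=\prod_{j<J(n|u|)}\tilde\phi(a_ju)$ for $|u|\le e^{n/10}$, and $\tilde\psi(u)=0$ otherwise. Let $\tilde g_n$ be the inverse Fourier transform of $\tilde\psi$, set to zero outside $[-\log n,\log n]$.

**Proposition 6.1.** *If $f$ is square integrable with compact support and $0<\delta<\min(\sigma,1/2)$, then $\|\tilde g_n-g\|_V=O_P(n^{-\delta})$.*

**Proof:** The observations are bounded, so $|\hat\varepsilon_t-\varepsilon_t|\le Ce^{-n/6}$. On $|u|\le e^{n/10}$, replacing residuals by innovations changes $\hat\phi$ by $O(e^{-n/15})$. After this replacement, Hoeffding's inequality bounds the probability of a deviation from $\phi(u)$ larger than $\tau(u)/2$ by

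$$4\exp\big(-n\tau^2(u)/32\big)\le4(n+|u|)^{-4}.$$

The sum of these bounds over $u\in\mathbb Z/n$ tends to zero, and interpolation between grid points costs $O(1/n)$. So, with probability tending to one, $|\hat\phi-\phi|\le\tau$ on $|u|\le e^{n/10}$. On this event and in this range,

$$|\tilde\phi|\le|\phi|,\qquad|\tilde\phi-\phi|\le2\tau. \tag{6.1}$$

Fix $\alpha$ with $\delta<\alpha<\min(\sigma,1/2)$. Choose $\lambda$ with $\Lambda_\lambda(u)\ge c\log^\alpha(2+u)$, and apply Lemma 4.1 with $\lambda+1$. With $\Phi(u)=|\phi(u)|+|\phi(a_1u)|$, we get for all $j$ and all $u\ge0$

$$\prod_{j'\ne j}|\phi(a_{j'}u)|\le C\,\Phi(u)\,e^{-J(u/K)}\log^{-\alpha}(2+u). \tag{6.2}$$

By lacunarity, $J(nu)\le J(u/K)+1+\log(nK)$, and $\prod_{j\ge J(nu)}\phi(a_ju)=1+O(1/n)$ uniformly in $u$. Telescoping the finite product and using (6.1) and (6.2), we obtain for $0\le u\le e^{n/10}$

$$|\tilde\psi(u)-\psi(u)|\le C(\log n)\,\tau(u)\log^{-\alpha}(2+u)\,\Phi(u)\le C(\log n)^{3/2}n^{-\alpha}\Phi(u).$$

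For larger $u$ the final bound follows directly from (6.2). Negative $u$ are covered by symmetry. As $\Phi$ is square integrable, Plancherel's theorem gives an $L_2$ error of order $(\log n)^{3/2}n^{-\alpha}$. The support of $g$ eventually lies in $[-\log n,\log n]$, so passing to the $V$-norm costs only a power of $\log n$. ∎

## 7. A counting bound

Let $R=2\pi\sum_j|a_j|$. For a density $f$ vanishing outside $I$, let $p_f$ be the density of $(X_1,\dots,X_n)$ and $g_f$ that of $X_1$.

**Lemma 7.1.** *The density $p_f$ vanishes outside $[-R,R]^n$ and is bounded by $\|f\|_\infty^n$. The maps $f\mapsto p_f$ and $f\mapsto g_f$ are continuous from $L_1$ to $L_1$.*

**Proof:** The sample is the sum of two independent vectors. The first is the image of $(\varepsilon_1,\dots,\varepsilon_n)$ under a triangular matrix with unit diagonal. Its density is bounded by $\|f\|_\infty^n$ and depends $L_1$-continuously on $f$. The second is a uniformly convergent series in the earlier innovations, so its law depends weakly continuously on $f$.

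Convolution with a fixed integrable function turns weak convergence of these laws into $L_1$ convergence. To see this, approximate the function by continuous functions with compact support. The assertion on $g_f$ is the case $n=1$. ∎

The next lemma combines a counting form of Fano's method with Baire's theorem. It does not require invertibility.

**Lemma 7.2.** *Let $\mathcal F$ be $\mathcal F_\omega$ or $\mathcal C$, and let $\Delta_n>0$. Suppose each non-empty open subset of $\mathcal F$ contains, for infinitely many $n$, a finite family $(f_q)$ with the following properties.*

1. *All $f_q$ are bounded by $B_n$.*
2. *For each $q$, the proportion of $q'$ with $\|g_{f_q}-g_{f_{q'}}\|_1\le2\Delta_n$ is at most $\nu_n$.*
3. *$\nu_n(2RB_n)^n\to0$ along these $n$.*

*Then every estimator misses the rate $\Delta_n$ on a residual subset of $\mathcal F$.*

**Proof:** Let $D_q$ be the set of samples in $[-R,R]^n$ for which $\|\tilde g_n-g_{f_q}\|_1\le\Delta_n$. By the triangle inequality, each sample belongs to at most a proportion $\nu_n$ of the sets $D_q$. By Lemma 7.1, the average of $P_{f_q}(D_q)$ over $q$ is therefore at most $\nu_n(2RB_n)^n$.

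Consequently, for each positive integer $m$, the set

$$O_m=\bigcup_{n\ge m}\big\{f\in\mathcal F:P_f(\|\tilde g_n-g_f\|_1>\Delta_n)>1-1/m\big\}$$

is dense. It is also open, because Lemma 7.1 shows that the probability is lower semicontinuous in $f$. The estimator misses the rate $\Delta_n$ at every point of $\bigcap_mO_m$. ∎
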